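# A ONE-STEP PROOF OF THE CONVERGENCE BOUND FOR ADAPTIVE MULTIPRECONDITIONED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillane's adaptive multipreconditioned conjugate gradient algorithm solves symmetric positive definite systems, using a computable test to decide when to enlarge the search space. Its main theorem states that an iteration which passes the test with threshold $\tau$ multiplies the energy norm of the error by at most $(1+\lambda_{\min}\tau)^{-1/2}$. Here the arithmetic is exact, the preconditioner is symmetric positive definite, and $\lambda_{\min}>0$ bounds the preconditioned spectrum from below. The original proof passes through conjugacy of the search directions, orthogonality of the residuals, and finite termination. This article proves the same theorem by expanding one square, a classical device, and uses none of these properties. The proof also covers arbitrary search directions and regularized block solves. An example shows that the factor cannot be improved in terms of $\lambda_{\min}$ and $\tau$ alone.

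**Key words.** conjugate gradient, multipreconditioning, adaptive algorithms, energy norm, convergence bounds

**AMS subject classifications.** 65F10, 65F08, 65N55

## 1. Introduction

Let $Ax_*=b$ be a symmetric positive definite system, to be solved by the conjugate gradient (CG) method [7] with a preconditioner of the form $H=\sum_{s=1}^N H^s$. Such sums are typical of domain decomposition, where each subdomain provides one term. The multipreconditioned CG (MPCG) algorithm of Bridson and Greif [4] turns each term into a separate search direction. The larger search space can save many iterations, but each iteration costs more.

Spillane [9] introduced an adaptive algorithm that switches between MPCG and projected preconditioned CG (PPCG) [5] according to a scalar criterion, the $\tau$-test. It has since been assessed on industrial problems [3], and multipreconditioning has been developed for nonsymmetric solvers [2]. The test is justified by [9, Theorem 3.2]: if $H$ is symmetric positive definite and the eigenvalues of $HA$ are at least $\lambda_{\min}>0$, then an iteration that passes the test multiplies the $A$-norm of the error by at most $(1+\lambda_{\min}\tau)^{-1/2}$.

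The proof in [9], which is the only earlier proof of this theorem known to the present author, follows an argument of Axelsson and Kaporin [1]. A simultaneous induction shows that the blocks of search directions are conjugate and that each residual is orthogonal to all earlier blocks. From this follow the $H$-orthogonality of the residuals, the absence of breakdown, and finite termination. The error is then expanded over all *future* blocks, and two such expansions are subtracted to find the decrease achieved in one iteration. A Rayleigh quotient estimate concludes.

The proof given here keeps that last estimate and replaces everything before it by the expansion of one square. Computing the decrease from a single update is an old idea. For CG, the resulting identity is due to Hestenes and Stiefel [7, Theorem 6:1], and Strakoš and Tichý [11] stressed that it requires only local orthogonality. Meurant and Tichý [8, Theorem 5.1] prove it locally for block CG with full rank residual blocks. Spillane [10, Theorems 3 and 4], following Eisenstat, Elman, and Schultz [6], uses a one-step computation for the generalized conjugate residual method and its truncated versions. No new technique is claimed here. The contribution is to show that such a computation gives the whole of [9, Theorem 3.2], singular blocks included, and that one scalar inequality on the step coefficients can take the place of all orthogonality relations.

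Section 2 fixes the setting and proves two elementary facts. Section 3 recalls the algorithm and proves the theorem. It then gives short proofs of the three companion theorems in [9], on which the main proof does not depend. Section 4 shows that the contraction factor is sharp. Arithmetic is exact throughout.

## 2. Setting and well-known facts

**2.1. Assumptions and notation.** The assumptions are those of [9]:

- (A1) $A\in\mathbb R^{n\times n}$ is symmetric positive definite;
- (A2) $H\in\mathbb R^{n\times n}$ is symmetric positive definite;
- (A3) $U\in\mathbb R^{n\times n_0}$ has rank $n_0<n$ (it may be empty);
- (A4) no eigenvalue of $HA$ is smaller than a given $\lambda_{\min}>0$;
- (A5) $H=\sum_{s=1}^N H^s$, where the $H^s$ are symmetric positive semidefinite.

Write $\|y\|_A^2=y^\top Ay$, $\|y\|_H^2=y^\top Hy$, and $\Pi=I-U(U^\top AU)^{-1}U^\top A$. Let $\lambda_{\max}$ be the largest eigenvalue of $HA$. The symbol $\Delta^\dagger$ denotes any matrix such that $\Delta\Delta^\dagger\Delta=\Delta$, for instance the Moore–Penrose inverse.

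**2.2. Two elementary facts.** First, for every $y\in\mathbb R^n$,

$$\lambda_{\min}\|y\|_A^2\le\|Ay\|_H^2\le\lambda_{\max}\|y\|_A^2. \tag{2.1}$$

These are the Rayleigh bounds, at the vector $A^{1/2}y$, for the symmetric matrix $A^{1/2}HA^{1/2}$, which is similar to $HA$.

Second, for every matrix $P$ with $n$ rows and for $\Delta=P^\top AP$,

$$\Delta\Delta^\dagger P^\top=P^\top. \tag{2.2}$$

Indeed, $y^\top\Delta y=\|Py\|_A^2$ gives $\operatorname{Ker}(\Delta)=\operatorname{Ker}(P)$. Hence $\operatorname{range}(P^\top)=\operatorname{range}(\Delta)$, and $\Delta\Delta^\dagger$ is the identity on this space.

## 3. Main result: Convergence of adaptive MPCG

**3.1. Presentation of the algorithm.** Algorithm 1 is [9, Algorithm 2] with some auxiliary variables eliminated.

> **Algorithm 1** (Spillane). Adaptive MPCG with initial guess $x_{00}$ and threshold $\tau\ge0$.
>
> 1. $x_0=\Pi x_{00}+U(U^\top AU)^{-1}U^\top b$; $\quad r_0=b-Ax_0$; $\quad Z_0=Hr_0$; $\quad P_0=\Pi Z_0$;
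> 2. **for** $i=0,1,\dots$, as long as $r_i\neq0$, **do**
> 3. $\qquad\Delta_i=P_i^\top AP_i$; $\quad\gamma_i=P_i^\top r_i$; $\quad\alpha_i=\Delta_i^\dagger\gamma_i$;
> 4. $\qquad x_{i+1}=x_i+P_i\alpha_i$; $\quad r_{i+1}=r_i-AP_i\alpha_i$;
> 5. $\qquad t_i=\gamma_i^\top\alpha_i\,/\,\|r_{i+1}\|_H^2$;
> 6. $\qquad$ **if** $t_i<\tau$ **then** $Z_{i+1}=[H^1r_{i+1}\,|\cdots|\,H^Nr_{i+1}]$ **else** $Z_{i+1}=Hr_{i+1}$;
> 7. $\qquad P_{i+1}=\Pi Z_{i+1}-\sum_{j=0}^{i}P_j\Delta_j^\dagger P_j^\top AZ_{i+1}$;
> 8. **end**

The $\tau$-test is read with the denominator cleared: $t_i\ge\tau$ means $\gamma_i^\top\alpha_i\ge\tau\|r_{i+1}\|_H^2$, which makes sense also when $r_{i+1}=0$. The error is denoted by $d_i=x_*-x_i$. Lines 1 and 4 give $r_i=Ad_i$.

**3.2. Convergence result.**

**Theorem 3.1** ([9, Theorem 3.2]). *Assume* (A1)–(A5), *and let $i\ge1$. If $x_{i-1}\ne x_*$ and $t_{i-1}\ge\tau$ in Algorithm 1, then*

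$$\frac{\|x_*-x_i\|_A}{\|x_*-x_{i-1}\|_A}\le\left(\frac1{1+\lambda_{\min}\tau}\right)^{1/2}.$$

*Proof.* Drop the index $i-1$ from $P$, $\Delta$, $\gamma$, and $\alpha$. Then $d_i=d_{i-1}-P\alpha$ and $P^\top Ad_{i-1}=\gamma$, and (2.2) gives $\Delta\alpha=\gamma$. Expanding the square yields

$$\|d_{i-1}\|_A^2-\|d_i\|_A^2=2\gamma^\top\alpha-\alpha^\top\Delta\alpha=\gamma^\top\alpha\ \ge\ \tau\|Ad_i\|_H^2\ \ge\ \tau\lambda_{\min}\|d_i\|_A^2. \tag{3.1}$$

The first inequality is the $\tau$-test and the second is (2.1). Thus $\|d_{i-1}\|_A^2\ge(1+\lambda_{\min}\tau)\|d_i\|_A^2$. $\square$

**Corollary 3.2** ([9, Corollary 3.3]). *If, in addition, $\tau=(1-\rho^2)/(\lambda_{\min}\rho^2)$ with $0<\rho<1$, then $\|d_i\|_A\le\rho\|d_{i-1}\|_A$.*

*Proof.* For this threshold, $1+\lambda_{\min}\tau=\rho^{-2}$. $\square$

*Remark 1.* The proof does not use lines 6 and 7, so the block $P$ may be arbitrary. The orthogonalization can be truncated, restarted, or omitted. Moreover, $\alpha$ may be any vector such that

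$$\alpha^\top\Delta\alpha\le\gamma^\top\alpha, \tag{3.2}$$

since this only changes the second equality in (3.1) to "$\ge$". An example is the regularized solve $\alpha=(\Delta+\varepsilon I)^{-1}\gamma$ with $\varepsilon>0$, for which $\gamma^\top\alpha=\alpha^\top\Delta\alpha+\varepsilon\,\alpha^\top\alpha$. In that case $P^\top r_i=\varepsilon\alpha$, so even local orthogonality fails unless $\gamma=0$. The bound still holds at every iteration that passes the test.

**3.3. Orthogonality, termination, and well-conditioned problems.** The proof of the main theorem is complete. The properties from which it was derived in [9] remain useful for other purposes. They follow quickly once line 7 is read, in the standard way, as a Gram–Schmidt step.

**Theorem 3.3** ([9, Theorem 3.1]). *Assume* (A1)–(A5), *and set $V_i=\operatorname{range}(U)+\sum_{j=0}^{i-1}\operatorname{range}(P_j)$. The following hold for Algorithm 1.*

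1. *$x_i=x_*$ for some $i\le n-n_0$.*
2. *$x_i$ minimizes $\|x_*-x\|_A$ over $x\in x_{00}+V_i$.*
3. *$P_j^\top AP_i=0$ for $i\ne j$.*
4. *$P_j^\top r_i=0$ for $j<i$.*
5. *$r_j^\top Hr_i=0$ for $i\ne j$.*

*Proof.* Set $P_{-1}=U$, $\Delta_{-1}=U^\top AU$, and $d_{-1}=x_*-x_{00}$. For $j\ge-1$ let $E_j=P_j\Delta_j^\dagger P_j^\top A$. This matrix maps into $\operatorname{range}(P_j)$, and $P_j^\top A(I-E_j)=0$ by (2.2). It is therefore the $A$-orthogonal projection onto $\operatorname{range}(P_j)$. For $i\ge0$ the algorithm reads

$$d_i=(I-E_{i-1})d_{i-1},\qquad P_i=\Pi_iZ_i,\qquad\text{where }\ \Pi_i=I-\sum_{j=-1}^{i-1}E_j.$$

*Property 3.* Suppose that $P_{-1},\dots,P_{i-1}$ are pairwise $A$-orthogonal, which is vacuous for $i=0$. Then $\Pi_i$ is the $A$-orthogonal projection with kernel $V_i$, so $P_i$ is $A$-orthogonal to all these blocks. Induction concludes.

*Properties 2 and 4.* Now $E_jE_k=0$ for $j\ne k$, so $d_i=(I-E_{i-1})\cdots(I-E_{-1})d_{-1}=\Pi_id_{-1}$. Hence $x_i-x_{00}$ is the $A$-orthogonal projection of $x_*-x_{00}$ onto $V_i$. This gives property 2. It also gives $r_i\perp V_i$, which contains property 4.

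*Property 5.* The columns of $Z_j$ sum to $Hr_j$, and the columns of $Z_j-P_j$ lie in $V_j$. For $j<i$ it follows that $Hr_j\in V_{j+1}\subset V_i$, so $Hr_j\perp r_i$.

*Property 1.* The residuals are pairwise $H$-orthogonal and lie in $\operatorname{Ker}(U^\top)$, which has dimension $n-n_0$. So $r_0,\dots,r_{n-n_0}$ cannot all be nonzero. $\square$

*Remark 2.* The proof of property 1 in [9] identifies the span of $P_0,\dots,P_{i-1}$ with that of $\Pi Hr_0,\dots,\Pi Hr_{i-1}$. After a multipreconditioned step, the first space can have larger dimension than the second. Counting residuals, as above, avoids this identification.

**Theorem 3.4** ([9, Theorem 3.4]). *Assume* (A1)–(A5) *and $\tau\lambda_{\max}\le1$. Then $t_i\ge\tau$ at every iteration. Consequently $Z_i=Hr_i$ for all $i$, and Algorithm 1 is PPCG, written with full reorthogonalization.*

*Proof.* Property 5, line 4, (2.1), and $\Delta_i\alpha_i=\gamma_i$ give in turn

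$$\|r_i\|_H^2+\|r_{i+1}\|_H^2=\|r_i-r_{i+1}\|_H^2=\|AP_i\alpha_i\|_H^2\le\lambda_{\max}\|P_i\alpha_i\|_A^2=\lambda_{\max}\gamma_i^\top\alpha_i.$$

Multiplying by $\tau$ yields $\tau\|r_{i+1}\|_H^2\le\gamma_i^\top\alpha_i$. $\square$

**3.4. The variant with local tests.** Suppose in addition that

- (A6) $A=\sum_{s=1}^NA^s$, where the $A^s$ are symmetric positive semidefinite.

In [9, Algorithm 3], lines 5 and 6 are replaced by the following rule. The block $Z_{i+1}$ consists of the column $Hr_{i+1}$ and of one column $H^sr_{i+1}$ for each $s$ that violates

$$(P_i\alpha_i)^\top A^s(P_i\alpha_i)\ge\tau\,r_{i+1}^\top H^sr_{i+1}. \tag{3.3}$$

**Theorem 3.5** ([9, Theorem 3.6]). *Assume* (A1)–(A6). *This variant has the five properties of Theorem 3.3. If* (3.3) *holds for all $s$ at iteration $i$, then $\|d_{i+1}\|_A\le(1+\lambda_{\min}\tau)^{-1/2}\|d_i\|_A$.*

*Proof.* The proof of Theorem 3.3 requires of $Z_j$ only that $Hr_j\in\operatorname{range}(Z_j)$, which remains true. As in [9], summing (3.3) over $s$ gives $\gamma_i^\top\alpha_i=\|P_i\alpha_i\|_A^2\ge\tau\|r_{i+1}\|_H^2$. Then (3.1) applies with $i+1$ in place of $i$. $\square$

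## 4. Illustration: Sharpness of the bound

Discarding the orthogonality relations costs nothing in the worst case.

**Proposition 4.1.** *Let $\tau>0$ and $m>\lambda>0$. There is a problem satisfying* (A1)–(A5), *with $n=2$ and with $\lambda$ as the smallest eigenvalue of $HA$, for which Algorithm 1 gives $t_0=\tau$ and $\|d_1\|_A/\|d_0\|_A=(1+m\tau)^{-1/2}$.*

*Proof.* Let $\sigma=\sqrt{m\tau}$ and $c=m/\sigma$. Take $A=I$, $U$ empty, $N=1$, $x_{00}=0$, and

$$H=\begin{pmatrix}\lambda+\dfrac{c^2}{m-\lambda}&-c\\[2mm]-c&m\end{pmatrix},\qquad b=\begin{pmatrix}\sigma\\1\end{pmatrix}.$$

The matrix $H-\lambda I$ has positive trace and zero determinant, so the smallest eigenvalue of $H$ is $\lambda$. The vector $P_0=Hb$ is nonzero, and its second entry is $m-c\sigma=0$. The first iteration therefore takes $d_0=(\sigma,1)^\top$ to $d_1=r_1=(0,1)^\top$, with $\gamma_0\alpha_0=\sigma^2$. Hence $t_0=\sigma^2/m=\tau$ and $\|d_0\|_A^2/\|d_1\|_A^2=1+m\tau$. $\square$

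Letting $m$ decrease to $\lambda$ shows that no smaller function of $\lambda_{\min}$ and $\tau>0$ can replace the factor in Theorem 3.1.

## 5. Conclusion and perspectives

The guarantee behind the $\tau$-test is a property of a single update. It follows from (3.1), however the search directions were produced, for any coefficients that satisfy (3.2). The same test therefore certifies the same contraction for truncated, restarted, and regularized versions of adaptive MPCG. Like the analysis in [9], this argument does not estimate how often the test fails on an ill-conditioned problem, and it does not account for rounding errors. Since (3.1) involves no orthogonality between iterations, it may be a convenient starting point for a finite precision analysis in the manner of [11].
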